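# Flock Is Universal with Constant Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the random-walk model Flock must be in order to approximate arbitrary link-invariant functions on knowledge graphs (KGs). Its known universality theorem uses a walk that covers the input and a sequence processor that reconstructs it, so both grow with the KG. We show that only the number of updates has to grow. For any fixed walk length and walk count, even one walk of length one, a fixed finite set of constant-size ReLU processors is universal on connected KGs of every size. At accuracy $\epsilon$, each relation stores $O(1)$ bits and each entity stores $\log_2(1/\epsilon)+O(1)$ bits, which is optimal up to an additive constant. Neither entities nor relations can be given identifiers in this little memory. The proof rests on a combinatorial result: every finite ternary structure is recognized up to isomorphism by a nondeterministic program that holds a bounded number of subsets of its universe.

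## 1 Introduction

Knowledge graph foundation models score missing links in KGs whose entities and relations were not seen in training. One architecture must therefore serve KGs of very different sizes. Flock (Kim et al., 2026) keeps a state for each entity and relation, and updates these states repeatedly by running a sequence processor on random walks. Its main guarantee, Proposition 4.1 of that paper, says that it approximates in probability every link-invariant function on KGs of a given size.

**Problem statement.** The model in this guarantee changes with the size of the input. Its walks are longer than the edge cover time, and its processor recovers the whole KG from one walk. Kim et al. ask what remains approximable with shorter walks. For the successor model Wander, Tichelman et al. (2026) reduce the length to the number of entities, but allow the walk count, hidden dimension and module capacities to be as large as needed. A deployed model has a fixed walk length, width and precision. On a large enough KG, its states cannot even tell the entities apart. Can such a model be universal?

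**Approach.** We treat each bit of the state as a subset of the entities and relations, and a sequence of updates as a program that manipulates boundedly many subsets. To test whether the input is a given KG, the program runs a depth-first traversal and compares what it sees with a stored transcript. The difficulty is that the stack is an ordered list, which may be long and whose members have no names. We choose the traversal so that this order can be recovered from a constant number of bits per element.

**Key findings and contributions.** The table compares the guarantees for $n$ entities and failure probability $\delta$.

| | Walk length | Processor | Updates |
|---|---|---|---|
| Flock (Kim et al., 2026) | cover time$/\delta$ | unrestricted | 1 |
| Wander (Tichelman et al., 2026) | $n$, with enough walks | unrestricted | 2 |
| Flock (this paper) | any, with any walk count | constant size | exponential |

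- We prove that Flock is universal with walk length, walk count, hidden dimension, processor size and state precision all independent of the KG (Theorem 4.1).
- We show that boundedly many sets suffice to recognize any finite ternary structure (Proposition 4.2). This is why the memory is also independent of the number of relations.
- We remove the size bound: a single infinite sequence of updates is almost surely eventually accurate on each connected KG (Corollary 4.3).
- We show that the memory is optimal up to an additive constant, that connectivity is needed, and that a fixed finite set of processors requires exponentially many updates (Proposition 4.4).

Appendix B contains the full proofs.

## 2 Related work

**Universality through random walks.** Kim et al. (2025) derive universality from anonymized walks that cover a graph, and Kim et al. (2026) extend the argument to KGs. Ito et al. (2025) obtain coverage of bounded-degree graphs from random searches. Tichelman et al. (2026) avoid the cover time, and also handle continuous attributes, which we do not consider. All of these results let the processor grow with the graph.

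**Identifiers and random features.** Message passing becomes universal when nodes have distinct identifiers and the network is deep and wide enough (Loukas, 2020). Random features can supply these identifiers (Abboud et al., 2021). Recent work on random features studies approximation rates (Gonon et al., 2026) and approximation across graph sizes (Nerem et al., 2026). Distinct identifiers take at least $\log_2 n$ bits, so this route is closed in our setting.

**Computing with few bits per element.** Anonymous agents with small memory are studied by Angluin et al. (2006) and Mossel et al. (2013). Trading width for length is familiar from branching programs (Barrington, 1989). The closest formalism to our programs is the game of Egrot and Hirsch (2020), in which two players compare digraphs using boundedly many reusable vertex sets. We need a ternary relation, because relation types are anonymous. We also need a single sequential computation, because Flock has no adversary to choose which claim to check. Our traversal is inspired by the partition-refinement algorithms of Goldberg (1983) and Corneil and Goldberg (1984). Lemma B.1 combines the argument of Bondy (1972) with the idea of orienting a one-inclusion graph (Haussler et al., 1994).

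## 3 Preliminary

**Knowledge graphs.** A KG $G=(V,E,R)$ has nonempty finite sets $V$ of entities and $R$ of relations, and facts $E\subseteq V\times R\times V$. Its *elements* form the set $U=V\sqcup R$. We call $G$ *connected* if any two elements are joined by a sequence in which consecutive elements occur in a common fact. This holds whenever one walk can meet all elements, as the proof of Kim et al. (2026) requires. It also allows separate groups of entities that share a relation. Let $\mathbb C_{n,m}$ be the class of connected KGs with at most $n$ entities and at most $m$ relations.

**Link invariance.** A function $\varphi$ assigning a score $\varphi(G)(h,r,t)\in[0,1]$ to every triple in $V\times R\times V$ is *link invariant* if renaming entities and relations preserves the scores.

**Flock.** Given a query $(h,r,?)$, the model keeps states $\mathbf v:V\to\mathbb R^d$ and $\mathbf r:R\to\mathbb R^d$, which we initialize to zero. It performs $I$ updates, each with its own processor. An update has three steps.

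1. Sample $N$ independent walks of length $\ell$ (Appendix A.1).
2. Record along each walk the current states, the edge directions, flags for $h$ and $r$, and names local to that walk. The processor reads one record and gives every occurrence of an element a proposal in $\mathbb R^d$ and a real confidence.
3. Add to each state the average of its proposals, weighted by the softmax of their confidences. Unvisited elements are unchanged.

The score of $t$ is $X(t)=\mathrm{head}(\mathbf v(t)+\mathbf r(r))$. We choose only the parameters, processors and head, so the probabilistic invariance proved by Kim et al. (2026) continues to hold.

## 4 Methodology

### 4.1 Finite-state Flock

Fix $\epsilon\in(0,1)$ and put $q=\lceil1/\epsilon\rceil$.

**States.** The first $d-1$ coordinates hold bits. Each defines a subset of $U$, called a *register*. The last coordinate holds an integer in $\{0,\dots,q\}$ on entities and stays zero on relations. The head divides it by $q$.

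**Rules.** A processor looks only at the first step of a walk. It checks at most four bits there. If they have prescribed values, it overwrites one coordinate of one of the three elements in that step. There are finitely many such rules (Appendix A.2).

**Set programs.** Sequences of rules simulate programs that guess subsets, combine them and test them (Appendix A.3). These programs act on *structures*, by which we mean finite nonempty sets with one ternary relation and four unary predicates. A KG with a link gives the structure $(U;E,V,\{h\},\{r\},\{t\})$.

**Trials.** A trial guesses a target $t$ and tries to verify that the resulting structure is isomorphic to a fixed one. If it succeeds, it writes the corresponding value of $\varphi$ at $t$. The model runs many trials for each possible structure.

### 4.2 Theoretical analysis

**Expressivity.** Our main result fixes the available processors before the size of the KG or the target function is given.

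**Theorem 4.1.** *There is an absolute constant $d$ with the following property. Fix a walk length $\ell\ge1$, a walk count $N\ge 1$ and $\epsilon\in(0,1)$. There is a finite set $\mathcal F$ of processors for states in $\mathbb R^d$, each a ReLU network with $O(1)$ units, such that the following holds. For all $n,m$, all $\delta\in(0,1)$ and every link-invariant $\varphi$, some Flock model with*
$$I\le 2^{N(n+m)^{O(1)}}\log_2^3(2/\delta)$$
*updates, all taken from $\mathcal F$, satisfies*
$$\mathbb P\Big(\max_{t\in V}|X(t)-\varphi(G)(h,r,t)|<\epsilon\Big)>1-\delta$$
*for every $G\in\mathbb C_{n,m}$ and every query $(h,r,?)$. This remains true if states are rounded to the nearest integer vector after each update. Entity states then lie in $\{0,1\}^{d-1}\times\{0,\dots,q\}$ and relation states in $\{0,1\}^{d-1}\times\{0\}$.*

*Proof sketch.* Repeating a rule until every fact has been sampled performs an exact set operation. Applying a rule once produces a random set, which supplies the guesses. A trial almost never writes a wrong value, and it writes the right one with positive probability. The trials come from the next proposition.

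**Proposition 4.2.** *There is an absolute constant $c$ such that, for every structure $H$, some set program with $c$ registers accepts exactly the structures isomorphic to $H$. It has an accepting run on $H$ whose length is bounded by a fixed polynomial in the size of $H$.*

*Proof sketch.* We pop an element from the stack once its facts with unvisited elements can be deduced from earlier information. Until then, there is an unvisited element that can be pushed and from which the previous top can be recovered. Recovery needs a label, and the room for it comes from partition refinement. When a push splits a class, weight can be moved between the new parts without changing the total on any earlier class. Labels for different stack positions therefore do not interfere.

Since $\mathcal F$ is independent of $n$ and $m$, models for different sizes can be concatenated.

**Corollary 4.3.** *For every link-invariant $\varphi$ on connected KGs of all sizes, there is one infinite sequence of updates from $\mathcal F$ with the following property. On each connected KG and query, almost surely all scores are within $\epsilon$ of $\varphi$ from some update onward.*

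**Lower bounds.** The remaining restrictions are necessary in the following sense.

**Proposition 4.4.** *Let $\epsilon,\delta\le1/2$.*

1. *No choice of processors, walk length, walk count or depth makes Flock universal on all KGs with four entities and two relations, if disconnected ones are included.*
2. *For some $\varphi$, $n$ and $m$, the guarantee of Theorem 4.1 requires more than $1/(2\epsilon)$ distinct entity states.*
3. *Fix the sampler, initialization, head and any finite set $\mathcal F$ of processors. Some link-invariant function on $\mathbb C_{n,m}$ cannot be approximated unless*
$$I\ge\frac{2^{n^2m-n-m}}{n!\,m!\,\log_2(|\mathcal F|+1)}.$$

## 5 Conclusions

Flock remains universal on connected KGs when every resource other than depth is fixed, and its states need only a constant number of bits beyond the output itself. This is a statement about representation. The constants are not optimized, the processors are ReLU networks rather than the GRUs of the released model, and we make no claim about training. A natural next question is which functions can be approximated with constant memory and polynomially many updates.

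## A Methodology - details

### A.1 Random walks

A Flock walk starts in one of three ways:

- (i) at $h$;
- (ii) along a uniform fact of a given relation, which is either $r$ or chosen uniformly;
- (iii) at a uniform entity.

From a starting entity, it picks a uniform neighbor and then a uniform connecting fact, in either direction. Kim et al. (2026) describe both using each start for $N/3$ walks and letting each walk choose its start uniformly. The latter allows $N=1$. Our proofs cover all these variants.

The first step of a walk is an *oriented fact*, that is, a fact with a direction of traversal. A *draw* is one of four sets: the starting entities of the walks in one update, the first relations of these walks, $\{h\}$, or $\{r\}$. Put $p=1/(6n^2m)$. Call a set *attainable* if some draw equals it with probability at least $p^N$.

**Lemma A.1.** *Let $G\in\mathbb C_{n,m}$. In an update, each oriented fact is the first step of some walk with probability at least $p$. Every singleton in $U$ is the symmetric difference of at most two attainable sets.*

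*Proof.* Under start (iii), each oriented fact has probability at least $1/(n\cdot n\cdot2m)=3p$. This gives the first claim.

If walks choose their own starts, then all of them take any prescribed first step with probability at least $p^N$. Every element occurs in a fact, so every singleton is attainable.

Otherwise, prescribe a common first step for each group of $N/3$ walks. For (i), fix a step from $h$, with relation $r_0$ say. For (ii), fix a fact with relation $r$, starting at $u_0$ say. For (iii), take any oriented fact. Each walk takes its prescribed step with probability at least $p$. Hence $\{h,u_0,u\}$ is attainable for every $u\in V$. Now $\{u\}=\{h,u_0,u\}\triangle\{h,u_0\}$ for $u\notin\{h,u_0\}$, and $\{u_0\}=\{h,u_0\}\triangle\{h\}$ if $u_0\ne h$. The same argument with $r,r_0$ handles relations. ∎

### A.2 Sequence processors

A *rule* consists of a guard and an action. The guard is a conjunction of at most four conditions. Each condition prescribes one bit of the first step: its direction, a query flag, or a register bit of one of its three elements. The action sets one coordinate of one of these elements to a value $j$. For a register, $j\in\{0,1\}$. For the last coordinate, the element is an entity and $j\in\{0,\dots,q\}$.

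Call the states *valid* if all register coordinates lie in $[0,1]$, the last coordinate lies in $[0,q]$, and every coordinate is within $1/4$ of an integer. We identify valid states with their roundings.

**Lemma A.2.** *For every rule there is a ReLU processor with $O(1)$ units whose update preserves validity and performs the action on exactly those sampled first steps that satisfy the guard.*

*Proof.* Write $z_+=\max(z,0)$. A register coordinate $z$ is rounded by $(2z-\frac12)_+-(2z-\frac32)_+$. One more unit computes the truth value $g\in\{0,1\}$ of the guard.

Now let $z$ be the coordinate to be overwritten. At the designated position, propose the increment
$$(j-z-q(1-g))_+-(z-j-q(1-g))_+=g\,(j-z)$$
in that coordinate, with confidence $g\ln(4qN(\ell+1))$. All other proposals and confidences are zero.

An element at which no guard fires is unchanged. An element has at most $N(\ell+1)$ occurrences, so if some guard fires at it, the non-firing occurrences have total softmax weight at most $1/(4q)$. Its new coordinate therefore lies between $z$ and $j$, within $1/4$ of $j$. ∎

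We let $\mathcal F$ be the set of these processors. Rounding preserves validity, so everything below holds with or without it.

### A.3 Set programs

A *set program* is a finite directed graph of control states, with an initial and an accepting state, whose edges carry instructions. Its registers hold subsets of the universe $U$ and are initially empty. The instructions are:

- **guess** $X$, which gives $X$ an arbitrary value;
- the assignments $X:=Y\cup Z$, $X:=Y\setminus Z$, $X:=U$, and $X:=$ a unary predicate;
- the tests $X=\emptyset$, $|X|=1$, $E\cap(X\times Y\times Z)=\emptyset$ and $E\cap(X\times Y\times Z)\ne\emptyset$.

An edge with a test can be followed only if the test holds. The program accepts if some run reaches the accepting state.

We use singleton registers as pointers. A program loops over a set by copying it, then repeatedly guessing and removing one member. It can thus begin by checking that $|U|$ has a given value. After that, its control state can hold any integers or tables of size bounded in terms of $|U|$. The control state never holds elements of $U$.

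Nested loops evaluate any fixed first-order formula with registers as parameters. They also compute the set that such a formula defines, sums over tuples of fixed length, and the number of classes of a definable equivalence relation. Each of these computations uses $O(1)$ registers and polynomially many steps. Its result does not depend on the order of the loops.

## B Proofs

### B.1 Recognition

For elements $x,y,z$ of a structure, let $\chi(x,y,z)$ list the truth values of all atomic formulas in these three variables, including equalities. It takes values in a fixed finite set $\Sigma$, and it determines $\chi$ on every reordering of the triple. A bijection preserving $\chi$ is an isomorphism. We write $S-v$ and $S+a$ for deleting and adding an element, and $w(C)=\sum_{x\in C}w(x)$.

A *frame* assigns an equivalence relation $\approx_S^{s,s'}$ on $U$ to every $S\subseteq U$ and all $s,s'\in S$, possibly equal. We require it to be symmetric in $s,s'$, and to refine $\approx_T^{s,s'}$ whenever $s,s'\in T\subseteq S$.

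Let $\sim_S$ be the intersection of the relations $\approx_S^{s,s'}$ over $s,s'\in S$. For $v\in S$, let $\sim_S^v$ be their intersection over $s,s'\in S-v$. An empty intersection relates all pairs. Then
$$\sim_S\ \text{ refines }\ \sim_S^v,\qquad \sim_S^v\ \text{ refines }\ \sim_{S-v}.\tag{1}$$
A *$v$-conflict* is a pair $x,y$ with $x\sim_S^vy$ and $x\not\sim_Sy$. Let $f_S(v)$ be the number of $\sim_S$-classes minus the number of $\sim_S^v$-classes.

We use two frames.

1. In the *first frame*, $x\approx_S^{s,s'}y$ means $\chi(s,s',x)=\chi(s,s',y)$. Its $\sim_S$-classes are called *$S$-cells*.
2. In the *second frame*, $x\approx_S^{s,s'}y$ means that for every $S$-cell $Y$,
$$\{(\chi(s,x,b),\chi(s',x,b)):b\in Y\}=\{(\chi(s,y,b),\chi(s',y,b)):b\in Y\}.$$

The second is a frame because each $T$-cell is a union of $S$-cells when $T\subseteq S$. Both are defined by fixed first-order formulas with parameter $S$.

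We first show that one member of each $v$-conflict narrows $v$ down to $O(f_S(v))$ candidates. Fix a frame, a set $S$ and an integer $f\ge0$. For $x\in A\subseteq U$, put
$$\partial_A(x)=\{v\in S: f_S(v)\le f\text{ and }x\text{ is in a }v\text{-conflict with some }y\in A\}.$$
Let $A_0=U$ and $A_{i+1}=\{x\in A_i:|\partial_{A_i}(x)|>4f\}$. For $x\in A_i\setminus A_{i+1}$, define $K_{S,f}(x)=\partial_{A_i}(x)$.

**Lemma B.1.** *The set $K_{S,f}(x)$ is defined for every $x\in U$ and has at most $4f$ members. If $f_S(v)\le f$ and $x,y$ form a $v$-conflict, then $v\in K_{S,f}(x)\cup K_{S,f}(y)$.*

*Proof.* We show that every nonempty $A$ contains an $x$ with $|\partial_A(x)|\le4f$. Both $\partial_A(x)$ and being in conflict depend only on $\sim_S$-classes, so we may assume the members of $A$ are pairwise inequivalent.

Choose pairs $\{s,s'\}$ one at a time, each separating two members of $A$ that the previous pairs did not. After at most $|A|-1$ choices, all members are separated. If $v$ lies in none of the chosen pairs, then $A$ contains no $v$-conflict. Thus at most $2|A|$ elements $v$ occur in the sets $\partial_A(x)$.

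A $\sim_S^v$-class with $e\ge2$ parts under $\sim_S$ contributes $e-1\ge e/2$ to $f_S(v)$. So each such $v$ lies in $\partial_A(x)$ for at most $2f$ members $x$. Hence $\sum_{x\in A}|\partial_A(x)|\le4f|A|$, which gives the required $x$.

It follows that the sets $A_i$ decrease strictly until they are empty. For the last claim, consider the last $A_i$ containing both $x$ and $y$. One of them is removed at that stage, and its set $\partial_{A_i}$ contains $v$. ∎

Next we single out $v$ among its candidates. A *labelling* consists of maps $\gamma:U\to\{0,1\}$ and $w_1,\dots,w_8:U\to\{-2,\dots,2\}$. The *signature* of $s$ in $S$ consists of $\gamma(s)$ and the eight numbers
$$\sum_{\substack{s'\in S\\ s'=s\ \text{or}\ \gamma(s')\ne\gamma(s)}}\ \ \sum_{C\text{ a class of }\approx_S^{s,s'}}w_i(C)^2,\qquad i=1,\dots,8.\tag{2}$$

**Lemma B.2.** *Fix a frame and distinct elements $v_1,\dots,v_k$. Put $S_j=\{v_1,\dots,v_j\}$ and $f_j=f_{S_j}(v_j)$, and let $K_j\subseteq S_j$ have at most $4f_j$ members. There is one labelling under which, for every $j$, the signature of $v_j$ in $S_j$ differs from that of every member of $K_j-v_j$.*

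*Proof.* Let $P_j$ and $Q_j$ be the partitions given by $\sim_{S_j}$ and $\sim_{S_j}^{v_j}$. By (1), $P_j$ refines $Q_j$, and $Q_j$ refines $P_{j-1}$.

*Reserving pairs.* For each $j$ we choose $f_j$ pairs that are $v_j$-conflicts over $S_j$, so that no element is used more than twice in total. Give each element two tokens and proceed from $j=k$ down to $j=1$. We maintain that before step $j$, every $P_j$-class holds at least two tokens.

For a $Q_j$-class with $P_j$-parts $B_1,\dots,B_e$, choose one pair in $B_i\times B_{i+1}$ for each $i<e$, spending a token of each chosen element. This takes at most two tokens from each part, and leaves at least $2e-2(e-1)=2$ in the class. Every $P_{j-1}$-class contains a $Q_j$-class, so the invariant is preserved.

*Choosing the labelling.* Start from zero weights and proceed from $j=1$ up to $j=k$. Step $j$ fixes $\gamma(v_j)$. It also adds to each $w_i$ the vectors $\mathbf 1_x-\mathbf 1_y$ of the pairs reserved for $j$, with coefficients in $\{-1,0,1\}$. All weights therefore stay in $\{-2,\dots,2\}$. Outside $S_k$, set $\gamma=0$.

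These pairs lie inside $P_{j-1}$-classes, so step $j$ changes no signature in $S_{j'}$ for $j'<j$. Its weights also leave unchanged the signature in $S_j$ of any $s\ne v_j$ with $\gamma(s)=\gamma(v_j)$. Indeed, the sum (2) for such an $s$ does not involve $v_j$, and the pairs lie inside $Q_j$-classes.

Each reserved pair is separated by $\approx_{S_j}^{v_j,s'}$ for some $s'\in S_j$. Fix one such $s'$ per pair. Choose $\gamma(v_j)$ so that at least $f_j/2$ of the pairs have $s'=v_j$ or $\gamma(s')\ne\gamma(v_j)$, and call these pairs good.

For $s=v_j$, the number (2) is $\|z\|^2$ for a vector $z$ that is linear in $w_i$. A good pair changes $z$ by $\pm\Delta$ with $\Delta\ne0$, and one of the two signs strictly increases $\|z\|^2$. Adding good pairs one at a time with such signs yields at least $1+f_j/2$ different values.

The eight weight functions are chosen independently, so at least $(1+f_j/2)^8>4f_j$ signatures are available for $v_j$. Choose one that is not held by any member of $K_j-v_j$ with the same value of $\gamma$. The remaining members differ from $v_j$ in $\gamma$. ∎

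A second labelling stores one symbol on every newly created cell.

**Lemma B.3.** *There are a constant $M$ and a map $\mathrm{dec}:\mathbb Z_M\to\Sigma$ with the following property. Let $P_1,\dots,P_k$ be successively finer partitions of $U$. Prescribe a symbol for every $B\in P_{j+1}\setminus P_j$ and every $j<k$. Then there is $\omega:U\to\mathbb Z_M$ such that $\mathrm{dec}(\omega(B))$ is the prescribed symbol for every such $B$.*

*Proof.* Choose $\mathrm{dec}$ so that for all $\alpha,\beta\in\Sigma$, every $z\in\mathbb Z_M$ is a sum $x+y$ with $\mathrm{dec}(x)=\alpha$ and $\mathrm{dec}(y)=\beta$. For odd $M$, a uniformly random map fails with probability at most $M|\Sigma|^2(1-|\Sigma|^{-2})^{(M-1)/2}$. This is below one for a large constant $M$.

Assign total zero to the classes of $P_1$, and continue through the partitions. When a class splits, give all but two of its parts totals that decode correctly. By the choice of $\mathrm{dec}$, the last two can receive totals that decode correctly and give the required sum. Finally, place the total of each class of $P_k$ on one of its members. ∎

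We now say which elements may be pushed. For $a\notin S$, let $D(S,a)$ be the union of the $S$-cells that are not $(S+a)$-cells. For $v\in S$, let $L(S,v)$ be the set of all $a\notin S$ satisfying at least one of the following.

- **(L1)** In the first frame, $v\in K_{S,f}(a)$ for $f=f_S(v)$.
- **(L2)** The same holds in the second frame.
- **(L3)** For every $s\in S-v$, the maps $\chi(v,a,\cdot)$ and $\chi(s,a,\cdot)$ differ somewhere on $D(S,a)$.

A *chain* is a sequence $v_1,\dots,v_k$ with $v_{j+1}\in L(S_j,v_j)$ for all $j<k$, where $S_j=\{v_1,\dots,v_j\}$.

In the next lemma, a *code* is the content of a fixed number of registers, and *advice* is data held in the control state.

**Lemma B.4.** *There is a decoder with $O(1)$ registers and polynomial running time that, given a code and advice, either rejects or determines a sequence of distinct elements. It can place a pointer on any requested entry without changing the code. The result depends only on the structure, the code and the advice. Every chain is obtained from some code and advice.*

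*Proof.* Given a chain, apply Lemma B.2 in each frame, with $K_j=K_{S_j,f_j}(v_{j+1})$ for $j<k$ and $K_k=\emptyset$. Apply Lemma B.3 to the partitions into $S_j$-cells. On a new $S_{j+1}$-cell, prescribe the value of $\chi(v_j,v_{j+1},\cdot)$, which is constant there.

The code consists of $S_k$, $\{v_k\}$, the two labellings and $\omega$. This is a constant number of bits per element, and we interpret unused bit patterns as a default value. The advice contains $k$. For each $j<k$, it also names one of (L1)–(L3) that $v_{j+1}$ satisfies. In the first two cases, it gives $f_j$ and the signature of $v_j$ in $S_j$.

The decoder checks that the first set has $k$ members and that the second is a singleton inside it. It then works downward. Holding $S_{j+1}$ and $a=v_{j+1}$, it forms $S_j=S_{j+1}-a$ and computes a set of candidates.

- In cases (L1) and (L2), these are the members of $K_{S_j,f_j}(a)$ with the advised signature.
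- In case (L3), these are the $s\in S_j$ with $\chi(s,a,b)=\mathrm{dec}(\omega(B_b))$ for all $b\in D(S_j,a)$, where $B_b$ is the $S_{j+1}$-cell of $b$.

It rejects unless there is exactly one candidate, which becomes $v_j$. On the code constructed above, Lemmas B.2 and B.3 show that it recovers the chain.

Computing $K_{S_j,f_j}(a)$ takes at most $|U|$ rounds and needs only the current sets $A_i$ and $A_{i+1}$. Every operation involved is of the kind described in Appendix A.3. The same working registers are reused for all $j$. ∎

**The traversal.** Fix $H$. Keep a stack, initially empty, and the set $W$ of elements not yet pushed. Repeat the following until both are empty. If the stack is empty, push any member of $W$. Otherwise let $S$ be its set of entries and $v$ its top. Push a member of $L(S,v)\cap W$ if there is one, and pop $v$ if there is none. Every nonempty stack that occurs is a chain.

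For a stack $\sigma=(v_1,\dots,v_k)$ and an element $x$, define two $k\times k$ tables:
$$\mathrm{tp}(x/\sigma)_{ij}=\chi(v_i,v_j,x),$$
$$\mathrm{tp}^+(x/\sigma)_{ij}=\{(\mathrm{tp}(b/\sigma),\chi(v_i,x,b),\chi(v_j,x,b)):b\in U\}.$$
Two elements agree in entry $(i,j)$ exactly when they are related by $\approx_S^{v_i,v_j}$, in the first and second frame respectively. The tables contain no elements of $U$, so they can be held in the control state.

The *transcript* of $H$ records the pattern of pushes and pops. At each push, it records $\mathrm{tp}(v_k/\sigma)$ for the new stack $\sigma$. Just before each pop, it records the two lists $\{\mathrm{tp}(x/\sigma):x\in W\}$ and $\{\mathrm{tp}^+(x/\sigma):x\in W\}$.

At a pop, $W\cap L(S,v_k)=\emptyset$. This has two consequences.

- **(P1)** Two tables in the same list that agree on all entries with $i,j<k$ are equal. Otherwise $W$ would contain a $v_k$-conflict, and by Lemma B.1 one of its members would satisfy (L1) or (L2).
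- **(P2)** For every $a\in W$ and every $S$-cell $Y$, the map $\chi(v_k,a,\cdot)$ is constant on $Y$, or agrees on $Y$ with $\chi(v_i,a,\cdot)$ for some $i<k$. The first holds if $Y$ is an $(S+a)$-cell. Otherwise $Y\subseteq D(S,a)$, and the second holds because (L3) fails.

Say that a structure $H'$ *follows* the transcript if it admits a sequence of pushes and pops with the recorded pattern such that:

- every element is pushed exactly once;
- every push gives the recorded table;
- at every pop, the two tables of each unpushed element belong to the recorded lists.

**Lemma B.5.** *A structure that follows the transcript of $H$ is isomorphic to $H$.*

*Proof.* Identify both universes with $\{1,\dots,|U|\}$ in order of pushing. The two traversals then have the same stacks. Let $\sigma_v$ be the stack with top $v$.

*First, $\mathrm{tp}(x/\sigma_v)$ is the same in both structures whenever $x\ge v$.* Use induction on $v$. If $v$ lies in $\sigma_x$, this table is part of the one recorded at the push of $x$. Otherwise $x$ is still unpushed when $v$ is popped, so both versions of the table lie in the list recorded then. Their entries not involving the top agree, by induction applied to the element below $v$, or vacuously if there is none. By (P1) they are equal.

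*Second, $\chi$ is the same in both structures on every triple containing $v$.* Again use induction on $v$, and write $\sigma_v=(v_1,\dots,v_k)$. The table $\mathrm{tp}(x/\sigma_v)$ agrees for every $x$: by the induction hypothesis if $x<v$, and by the first claim otherwise. In particular, the two structures have the same cells over $\sigma_v$.

It remains to compare $\chi(v,a,b)$ for $v\le a\le b$. If $v$ lies in $\sigma_a$, this value is an entry of $\mathrm{tp}(b/\sigma_a)$, and the first claim applies.

Otherwise $a$ is unpushed when $v$ is popped. The entries of $\mathrm{tp}^+(a/\sigma_v)$ with $i,j<k$ agree, because $v_i,v_j<v$ and all tables $\mathrm{tp}(\cdot/\sigma_v)$ agree. By (P1), the whole table $\mathrm{tp}^+(a/\sigma_v)$ agrees. Let $Y$ be the cell of $b$, and apply (P2) in $H$.

If $\chi(v,a,\cdot)$ is constant on $Y$, entry $(k,k)$ shows that it is the same constant in the other structure. If it agrees on $Y$ with $\chi(v_i,a,\cdot)$ for some $i<k$, entry $(k,i)$ shows that this also holds in the other structure. In that case $\chi(v_i,a,b)$ agrees by induction, which finishes the proof. ∎

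**Proof of Proposition 4.2.** The program checks the size of the universe and then checks that its input follows the transcript of $H$. It keeps $W$ and a code for the current stack in registers. The transcript, and the advice for each stack in the traversal of $H$, are built into its control.

For a push or a pop, it guesses a code for the next stack and verifies that this code decodes with the corresponding advice. It checks, position by position, that the old and new sequences agree wherever both are defined. The empty stack needs no code. For a push, it checks that the new top lies in $W$ and removes it from $W$. It computes the required tables by looping over elements and stack positions, calling the decoder whenever it needs a pointer, and compares them with the transcript. It then replaces the old code by the new one.

Only two codes are held at a time, and the loops have bounded nesting depth, so the number of registers is an absolute constant. Repeated calls to the decoder give the same sequence. Hence any accepting run shows that the input follows the transcript, and Lemma B.5 gives an isomorphism. Conversely, Lemma B.4 supplies the codes for an accepting run on $H$, and so on every isomorphic copy. This run has $2|U|$ stages, each of polynomial length. ∎

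### B.2 Expressivity

We first implement set operations on a KG in $\mathbb C_{n,m}$. To *saturate* a rule is to repeat it for $\tau$ updates, with $\tau$ fixed below. A saturation is *faulty* if some oriented fact never occurs as a first step. By Lemma A.1, this has probability at most $2n^2m\,e^{-p\tau}$.

We use only rules whose guards do not read the coordinate they write. By Lemma A.2, a fault-free saturation then performs the action on every oriented fact satisfying the guard. With a constant number of scratch registers, this gives the following operations.

- **Assignments.** Every element occurs in a fact. Rules acting on the starting entity and on the relation can therefore clear and copy registers, form Boolean combinations, and produce $U$, $V$, $\{h\}$ and $\{r\}$.
- **Fact lookup.** One rule marks the $x\in X$ that have a fact $(x,y,z)$ with $y\in Y$ and $z\in Z$. Its guard reads the direction and three bits.
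- **Broadcast.** Nine rules mark the elements that share a fact with a member of $X$. By connectivity, $n+m$ repetitions turn a nonempty set into $U$. The empty set stays empty.
- **Draws.** Clear a register. Then, for one update only, mark the starting entity, or the first relation, of every walk.

These operations implement all assignments, and all tests except $|X|=1$. A failed test sets a dedicated failure register to $U$.

To test $|X|=1$, check that $X$ is nonempty and take each of the four draws $\tau'$ times. Report failure if some draw $Z$ makes both $X\cap Z$ and $X\setminus Z$ nonempty. Call this test *faulty* if some two elements of $U$ are separated by none of its draws. In the absence of faults, the test is exact. By Lemma A.1, any two elements are separated by an attainable set, so a fault has probability at most $(n+m)^2e^{-p^N\tau'}$.

Finally, consider a guess with an intended outcome. By Lemma A.1, that outcome is the symmetric difference of at most $2(n+m)$ attainable sets. We implement the guess as the symmetric difference of the corresponding draws. Whatever happens is a legal outcome of the guess. On the intended KG and query, the draws take their intended values with probability at least $p^{2N(n+m)}$.

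**Proof of Theorem 4.1.** Neither $\varphi$ nor the model depends on the names of elements. We may therefore assume that entities and relations are each numbered consecutively from one. There are then $2^{(n+m)^{O(1)}}$ *instances* $(G_0,h_0,r_0,t_0)$ with $G_0\in\mathbb C_{n,m}$.

For each instance, take the program of Proposition 4.2 for its structure, together with an accepting run of polynomial length. The *trial* of this instance performs the following steps.

1. Clear all registers. Guess a register $T$, with intended outcome $\{t_0\}$, and test $|T|=1$.
2. Execute the instructions along the chosen run, with $T$ as the fourth unary predicate. The intended outcome of each guess is its value in that run.
3. If the failure register is empty, write $j=\lfloor q\,\varphi(G_0)(h_0,r_0,t_0)+\frac12\rfloor$ in the last coordinate of the member of $T$.

Step 3 is the saturation of a single rule. A trial is thus a fixed sequence of processors from $\mathcal F$. It uses $c+O(1)$ registers, which determines $d$.

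Now fix an input $G$ and a query $(h,r,?)$. Suppose a fault-free trial writes at $t$. Then all its tests held, so it carried out an accepting run on the structure of $(G,h,r,t)$. That structure is isomorphic to the structure of the instance, and link invariance gives $|j-q\,\varphi(G)(h,r,t)|\le1/2$. The coordinate written is within $1/4$ of $j$, so the score has error at most $3/(4q)<\epsilon$. Hence fault-free trials write only correct values.

For each $t\in V$, call an execution of the trial of $(G,h,r,t)$ *lucky* if all draws in its guesses take their intended values. This has probability at least some $\rho=2^{-N(n+m)^{O(1)}}$, which does not depend on $\tau$ or $\tau'$. Different executions are lucky independently. A lucky, fault-free execution writes at $t$.

The model runs every trial $\lceil\rho^{-1}\ln(4n/\delta)\rceil$ times. Except with probability $\delta/4$, every $t\in V$ then has a lucky execution. Let $M_1$ be the total number of singleton tests, and set
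$$\tau'=\lceil p^{-N}\ln(4(n+m)^2M_1/\delta)\rceil.$$
This determines the total number $M_2$ of saturations. Set
$$\tau=\lceil p^{-1}\ln(8n^2mM_2/\delta)\rceil.$$
Each of the two kinds of fault now occurs with probability at most $\delta/4$. With probability at least $1-3\delta/4$, every entity is written to and all writes are correct.

Each of $M_1$, $\tau'$ and $\tau$ is at most $2^{N(n+m)^{O(1)}}\log_2(2/\delta)$, as is the total number of program instructions. An instruction takes at most $(n+m)^{O(1)}\tau'\tau$ updates. This gives the bound on $I$. The claim about rounding follows from Lemma A.2. ∎

**Proof of Corollary 4.3.** Concatenate the models just constructed for $n=m=k$ and $\delta=2^{-k}$, for $k=1,2,\dots$. Their analysis applies from any valid states, because each trial clears its registers and each write overwrites the output.

Fix a connected KG and a query. By the Borel–Cantelli lemma, almost surely all sufficiently late stages are fault-free and write to every entity. After the first of these stages every score is correct, and all later writes keep it correct. ∎

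### B.3 Lower bounds

**Proof of Proposition 4.4.**

(1) Take entities $h,t,a,b$ and relations $r,s$. Let $G_0$ have the facts $(h,r,t)$ and $(a,s,b)$, and let $G_1$ have the additional fact $(b,s,a)$. Each walk stays within $\{h,r,t\}$ or within $\{a,s,b\}$. The walks in the first part have the same joint law in both KGs. By induction on the updates, so do the states of $h,r,t$, and hence so does $X(t)$. This score cannot be within $1/2$ of both $0$ and $1$, strictly and each with probability above $1/2$. So the link-invariant function $\mathbf 1[|E|=3]$ is not approximable.

(2) Take a directed path on $k=\lfloor1/(2\epsilon)\rfloor+1$ entities with one relation. It has no nontrivial automorphism, so some link-invariant function gives its entities the scores $0,2\epsilon,\dots,2(k-1)\epsilon$ for a fixed query. In a successful forward pass, the $k$ outputs are distinct. The state of the query relation is common to all of them, so the $k$ entity states are distinct.

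(3) Fix a set of at most $n+m$ facts that connects $n$ entities and $m$ relations. Its supersets give at least $J=2^{n^2m-n-m}/(n!\,m!)$ pairwise non-isomorphic connected KGs. Assigning $0$ or $1$ to each isomorphism class gives at least $2^J$ link-invariant functions. One model approximates at most one of them. There are at most $(|\mathcal F|+1)^I$ models with at most $I$ updates, so approximating all of them requires $I\log_2(|\mathcal F|+1)\ge J$. ∎
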